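# A Short Proof of Exponential Tracking for Logarithmic Feedback on Matrix Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the theorem of Prabhu, Saxena and Sastry that logarithmic feedback achieves exponential tracking on matrix Lie groups. One Taylor expansion, one integral and polynomial interpolation show that the state error decays exactly exponentially along every continuously differentiable error trajectory. This holds on any matrix Lie group and for any choice of logarithm. For a shortest logarithm, which extends the principal one, exactly one such trajectory starts from each point in the image of the exponential map. On SO(n), SE(n), SU(n) and GL(n, C) this gives global exponential stability, branch cut included. On other groups the closed-loop equation holds at all but finitely many instants, and we show that this exception cannot be removed in general.

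## I. Introduction

A natural way to steer a robot's end effector is to command a velocity proportional to the logarithm of its pose error, plus a feedforward term. Prabhu, Saxena and Sastry [1] study this controller on an arbitrary matrix Lie group. Their main result, Theorem 1 of [1], asserts exponential tracking throughout the image of the exponential map, and hence global exponential stability on $SO(n)$, $SE(n)$, $SU(n)$ and $GL(n,\mathbb C)$.

Their proof differentiates the Baker–Campbell–Hausdorff (BCH) series to express the derivative of the logarithm as a formal series of commutators. That series need not converge. Moreover, at some errors, such as $-I\in SU(2)$, the velocity of a curve does not determine the derivative of its logarithm.

In this paper we prove the theorem without a formula for the derivative of either the logarithm or the exponential. We also need no Lyapunov function, inverse function theorem, or uniqueness theorem for differential equations. The idea is that if two nearby matrices have almost the same exponential, then they are almost similar. We work with continuously differentiable error trajectories. These include the trajectories treated in [1], where the logarithm of the error is itself differentiated.

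Section II reviews earlier proofs, and Section III collects the linear algebra we need. Section IV formulates the problem and proves the theorem. Convergence is proved in Lemmas 1, 3 and 4. Lemma 2 and Section III-C supply the existence of trajectories, which [1] does not address. Section V gives two examples.

## II. Related Work

Logarithmic feedback on $SO(3)$ and $SE(3)$ goes back to Bullo and Murray [2], who work with the derivative of exponential coordinates away from rotations by $\pi$. Koldychev and Nielsen [3] met the same error equation in observer design. They used the fact that the error commutes with its derivative to linearize the equation on the ball $\|g-I\|<1$. Markdahl and Hu [4] solved a class of closed loops on $SO(n)$ explicitly and deduced almost-global convergence. Teng et al. [5] proposed a Lyapunov argument that differentiates a quadratic function of the logarithm.

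The linear error dynamics and their explicit solution are therefore not new. Where the logarithm is smooth, they also follow quickly from the classical formula for the derivative of the exponential [6]. None of these arguments treats the points where smoothness fails, although the global theorem includes them. Our contribution is one short argument that covers all points.

Our tools are classical. Lemma 1 is a standard fact about matrix functions [7], and Hille [8] showed that under its hypothesis two logarithms of the same element commute. The integral identity in Lemma 4 is a form of Duhamel's formula. Lemma 2 adapts the familiar proof that a proper initial segment of a shortest geodesic is the only shortest path between its endpoints. Logarithms on $SO(n)$ and $SE(n)$ are constructed in [9], and logarithms of least norm on $SU(n)$ are studied in [10].

## III. Mathematical Background

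Let $G\subset GL(n,\mathbb C)$ be a matrix Lie group. Its Lie algebra $\mathfrak g$ is a real vector space, invariant under conjugation by $G$, with $\exp(\mathfrak g)\subset G$ [6]. We write $\|\cdot\|$ for the operator norm.

### A. The exponential map

Call a matrix *nonresonant* if no two of its eigenvalues differ by a nonzero integer multiple of $2\pi i$. For any matrix $A$, the multiple $sA$ is nonresonant for all but finitely many $s\in(0,1]$.

**Lemma 1.** *If $A$ is nonresonant, then $A=p(e^A)$ for some polynomial $p$.*

*Proof.* Distinct eigenvalues $\lambda$ of $A$ have distinct exponentials. By Hermite interpolation, some polynomial $p$ agrees to order $n$ at each $e^\lambda$ with the branch of the scalar logarithm that takes the value $\lambda$ there. Then $p(e^z)-z$ is the characteristic polynomial of $A$ times an entire function, so it vanishes at $A$ by the Cayley–Hamilton theorem. ∎

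### B. The logarithmic map

A *logarithm* is any map $\log:\exp(\mathfrak g)\to\mathfrak g$ with $e^{\log g}=g$. Outside the principal branch, [1] specifies this map only on $SO(3)$ and $SE(3)$. Some choice is needed: if angles in $SO(2)$ are measured in $[2\pi,4\pi)$, the logarithm can never tend to zero.

Let $\ell(A)$ be the Euclidean length of the vector of eigenvalues of $A$, counted with multiplicity. We call a logarithm *shortest* if $\log g$ always minimizes $\ell$ among the solutions $A\in\mathfrak g$ of $e^A=g$. Ties may be broken arbitrarily. The minimum exists because the eigenvalues of $A$ are scalar logarithms of those of $g$, and only finitely many of these lie in any bounded set.

If some solution $A\in\mathfrak g$ has its spectrum in the strip $|\operatorname{Im}z|\le\pi$, then the minimizers are exactly the solutions with this property. A shortest logarithm therefore equals the principal logarithm whenever the latter exists and lies in $\mathfrak g$. The logarithms used in [1] on $SO(3)$ and $SE(3)$ are also shortest.

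**Lemma 2.** *Let $\log$ be shortest, $A=\log g$, and $0<s<1$. If $sA$ is nonresonant, then $\log e^{sA}=sA$.*

*Proof.* Write $\log e^{sA}=sA+N$ with $N\in\mathfrak g$. This matrix commutes with $e^{sA}$, and hence with $A$ by Lemma 1. Thus $N$ commutes with $A$, so $e^N=I$ and $e^{A+N}=g$.

Put the commuting matrices $A$ and $N$ in triangular form simultaneously, with diagonals $a,\nu\in\mathbb C^n$. Minimality gives $|sa+\nu|\le|sa|$ and $|a|\le|a+\nu|$. Hence
$$
(1-s)|\nu|^2=\big(|sa+\nu|^2-|sa|^2\big)-s\big(|a+\nu|^2-|a|^2\big)\le0 .
$$
So $N$ is nilpotent. In $0=e^N-I=N(I+N/2+\cdots)$ the last factor is then invertible, and $N=0$. ∎

### C. Some common matrix Lie groups

On each of the following groups the exponential map is surjective, and the imaginary parts of the eigenvalues of a shortest logarithm differ by at most $2\pi$. For the first three, it suffices to exhibit a solution of $e^A=g$ in $\mathfrak g$ with spectrum in $|\operatorname{Im}z|\le\pi$.

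- **$GL(n,\mathbb C)$.** Take the logarithm of each Jordan block, with argument in $(-\pi,\pi]$.
- **$SO(n)$.** Decompose the matrix into planar rotations with angles $\theta\in[-\pi,\pi]$.
- **$SE(n)$.** Choose such a logarithm $\hat\omega$ for the rotational part. The exponential of $(\hat\omega,v)$ has translational part $\big(\int_0^1e^{\tau\hat\omega}d\tau\big)v$. This can be any vector, since $\int_0^1e^{i\tau\theta}d\tau\ne0$ for $|\theta|\le\pi$.
- **$SU(n)$.** Diagonalize unitarily and choose arguments that sum to zero, which gives surjectivity. If two arguments satisfy $\theta_1-\theta_2>2\pi$, replacing them by $\theta_1-2\pi$ and $\theta_2+2\pi$ decreases $\ell$.

On these groups, then, $s\log g$ is nonresonant for *every* $0<s<1$.

## IV. Logarithmic Feedback on Matrix Lie Groups

### A. Problem Formulation

As in [1], the state obeys $\dot g_{ST}=g_{ST}u$ with $u\in\mathfrak g$. The reference $g_{SD}(t)\in G$ is continuous and piecewise $C^1$, with body velocity $\hat V=g_{SD}^{-1}\dot g_{SD}$. We write $g=g_{ST}^{-1}g_{SD}$ for the configuration error and $\xi=\log g$ for the state error. For a gain $k>0$, the controller is
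$$
u=k\xi+g\hat Vg^{-1}. \tag{1}
$$
The product rule gives $\dot g=-ug+g\hat V$, so the closed loop is equivalent to
$$
\dot g=-k\log(g)\,g, \tag{2}
$$
with the state recovered as $g_{ST}=g_{SD}\,g^{-1}$.

A *solution* is a $C^1$ curve $g$ on an interval $[0,t_1)$ that satisfies (2) at $t=0$ and at all but finitely many later times. These *exceptional times* will not occur on the groups of Section III-C with a shortest logarithm, but other groups require them (Section V-B). At an exceptional time we define $\xi$ by continuity, so that $\xi=-\dot gg^{-1}/k$ throughout. Every solution then satisfies, at all times,
$$
\xi\ \text{is continuous},\qquad g=e^{\xi},\qquad \dot g=-k\xi g. \tag{3}
$$

Our goal is to deduce from (3) alone that $X(t)=e^{kt}\xi(t)$ is constant.

### B. Proof on the Principal Branch

Fix a time $t$, and for small $h$ set
$$
A=\xi(t),\qquad B=e^{kh}\xi(t+h).
$$
Then $X(t)=e^{kt}A$ and $X(t+h)=e^{kt}B$, and $B\to A$ as $h\to0$. The statement $\dot X(t)=0$ means that $B=A+o(h)$. The corresponding statement about exponentials is immediate.

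**Lemma 3.** *Under (3), $e^B=e^A+o(h)$.*

*Proof.* We have
$$
e^B=e^{(e^{kh}-1)\xi(t+h)}\,g(t+h)=(I+khA)(I-khA)\,e^A+o(h)=e^A+o(h).\qquad ∎
$$

If the spectrum of $A$ lies in the open strip $|\operatorname{Im}z|<\pi$, so does that of $B$ for small $h$. Applying the principal logarithm, which is locally Lipschitz, then gives $B=A+o(h)$. So on the principal branch, Lemma 3 is already the whole proof.

### C. Proof of Global Exponential Tracking

In general the exponential has no local inverse at $A$. An integral takes its place.

**Lemma 4.** *Under (3), $X$ is constant.*

*Proof.* Let $P=\int_0^1e^{\tau B}e^{-\tau A}\,d\tau$, so that $P\to I$ as $h\to0$. By the fundamental theorem of calculus and Lemma 3,
$$
BP-PA=\int_0^1\frac{d}{d\tau}\big(e^{\tau B}e^{-\tau A}\big)\,d\tau=e^Be^{-A}-I=o(h).
$$
Thus $B=C+o(h)$, where $C=PAP^{-1}$ is similar to $A$. The coefficients of the characteristic polynomial of $X$ therefore have derivative zero at every $t$, and so are constant. Hence $\xi(t)$ has the same eigenvalues as $e^{-kt}\xi(0)$, and is nonresonant for all but finitely many $t$.

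At a nonresonant time, Lemma 1 gives $A=p(e^A)$, and by similarity $C=p(e^C)$. Since $e^C=e^B+o(h)=e^A+o(h)$, we obtain
$$
B=p(e^C)+o(h)=p(e^A)+o(h)=A+o(h).
$$
So the continuous function $X$ has derivative zero outside a finite set, and is constant. ∎

We can now prove the main theorem of [1].

**Theorem 1.** *Let $G$ be any matrix Lie group, and apply the controller (1) with $k>0$.*

*(a) For any logarithm, every solution in the sense of Section IV-A satisfies*
$$
\xi(t)=e^{-kt}\xi(0),\qquad \|g(t)-I\|\le\big(e^{\|\xi(0)\|}-1\big)\,e^{-kt}.
$$

*(b) For a shortest logarithm, exactly one solution on $[0,\infty)$ starts from each $g(0)\in\exp(\mathfrak g)$. It has no exceptional times if $\log g(0)$ is the principal logarithm, in particular if $g(0)$ is near $I$.*

*(c) For a shortest logarithm on $SO(n)$, $SE(n)$, $SU(n)$ or $GL(n,\mathbb C)$, there are no exceptional times, and the closed loop is globally exponentially stable: for all $g(0)\in G$ and all $t\ge0$,*
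$$
\log g(t)=e^{-kt}\log g(0).
$$

*Proof.* The identity in (a) is Lemma 4. The bound follows from the exponential series, which gives $\|e^{sY}-I\|\le s(e^{\|Y\|}-1)$ for $0\le s\le1$.

For (b) and (c), put $\xi_0=\log g(0)$. By (a), the only possible solution is
$$
g(t)=\exp\big(e^{-kt}\xi_0\big).
$$
This curve has $\dot g=-ke^{-kt}\xi_0\,g$. It therefore satisfies (2) at $t=0$ and, by Lemma 2, whenever $e^{-kt}\xi_0$ is nonresonant. This excludes only finitely many $t>0$. It excludes none if the imaginary parts of the eigenvalues of $\xi_0$ differ by at most $2\pi$. That holds for a principal logarithm, and by Section III-C it holds at every point of the four groups. ∎

### D. Discussion

Geometrically, the error slides to the identity along the one-parameter subgroup selected at time zero. Lemma 4 says that a solution cannot leave this subgroup. Lemma 2 says that, away from resonance, the controller keeps selecting it.

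The argument also covers feedback with jumps. Take a shortest logarithm, and suppose $g$ is continuous, $\log g(t)$ is piecewise continuous and right-continuous, and (2) holds between jumps. Lemma 4 applies on each piece. A jump cannot increase $\ell$, and by Lemma 2 it can occur only when its left limit is resonant. So there are no jumps on the four groups. On any group there are none once $\ell<\pi$, which happens in finite time, and from then on the error decays at rate $k$.

We make no claim for more general notions of solution. For example, a half turn in $SO(2)$ is an equilibrium in the sense of Filippov.

## V. Examples

### A. A Resonant Initial Error in $SU(2)$

Let $\xi_0=\operatorname{diag}(i\pi,-i\pi)$, so that $e^{\xi_0}=-I$. For a smooth curve $Q(t)\in SU(2)$ with $Q(0)=I$, put $\xi(t)=e^{-kt}Q\xi_0Q^{-1}$. Then $g=e^\xi$ satisfies $\dot g=-k\xi g$ at $t=0$, and yet
$$
\dot\xi(0)=-k\xi_0+[\dot Q(0),\xi_0],
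$$
where the commutator need not vanish. So no formula for $\dot\xi$ in terms of $\xi$ and $\dot gg^{-1}$ is valid at this point. A global proof must show that trajectories do not remain among such points, and the first half of Lemma 4 does so.

### B. A Group with Exceptional Times

For $\theta\in\mathbb R$ and $z,v\in\mathbb C$, let
$$
M(\theta,z)=\begin{bmatrix}e^{i\theta}&z&0\\0&1&0\\0&0&e^{\theta}\end{bmatrix},\qquad
m(\theta,v)=\begin{bmatrix}i\theta&v&0\\0&0&0\\0&0&\theta\end{bmatrix}.
$$
The matrices $M$ form the universal cover of $SE(2)$, and the matrices $m$ form its Lie algebra. We have $e^{m(\theta,v)}=M\big(\theta,\,v\int_0^1e^{i\tau\theta}d\tau\big)$, so every logarithm sends $e^{m(3\pi,v)}$ to $m(3\pi,v)$.

By Theorem 1(a), solutions from these points all reach $M(2\pi,0)$ when $e^{-kt}=2/3$, with a different velocity for each $v$. Equation (2) can match at most one of these velocities. Thus no choice of logarithm removes the exceptional times on this group.

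## VI. Conclusion

Comparing $\xi(t)$ with $e^{kh}\xi(t+h)$ through their exponentials replaces the BCH calculus by a few lines of matrix algebra. For continuously differentiable error trajectories, the same lines apply to every matrix Lie group and every logarithm, including the points where the exponential map is singular. With a shortest logarithm, they give exponential tracking from the entire image of the exponential map.

## References

[1] V. Prabhu, A. Saxena, and S. S. Sastry, "Exponentially stable first order control on matrix Lie groups," arXiv:2004.00239, 2020.

[2] F. Bullo and R. M. Murray, "Proportional derivative (PD) control on the Euclidean group," in *Proc. European Control Conference*, Rome, 1995.

[3] M. Koldychev and C. Nielsen, "Local observers on linear Lie groups with linear estimation error dynamics," arXiv:1310.2575, 2013.

[4] J. Markdahl and X. Hu, "Exact solutions to a class of feedback systems on SO(n)," *Automatica*, vol. 63, pp. 138–147, 2016.

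[5] S. Teng, W. Clark, A. Bloch, R. Vasudevan, and M. Ghaffari, "Lie algebraic cost function design for control on Lie groups," arXiv:2204.09177, 2022.

[6] B. C. Hall, *Lie Groups, Lie Algebras, and Representations*, 2nd ed. Springer, 2015.

[7] N. J. Higham, *Functions of Matrices: Theory and Computation*. SIAM, 2008.

[8] E. Hille, "On roots and logarithms of elements of a complex Banach algebra," *Mathematische Annalen*, vol. 136, pp. 46–57, 1958.

[9] J. Gallier and D. Xu, "Computing exponentials of skew-symmetric matrices and logarithms of orthogonal matrices," *International Journal of Robotics and Automation*, vol. 17, no. 4, 2002.

[10] D. Pertici and A. Dolcetti, "Some Riemannian properties of $SU_n$ endowed with a bi-invariant metric," arXiv:2402.12209, 2024.
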